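# Performance of One-Step FastICA: A Short Proof Under Locally Uniform Moment Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tichavský, Koldovský, and Oja gave the asymptotic variances of the off-diagonal gain matrix elements of one-unit and symmetric FastICA after one iteration from the correct demixing matrix. This paper derives both variances from one application of the mean value theorem and one exact matrix identity. The sources are independent, i.i.d. in time, and of finite variance. The nonlinearity is continuously differentiable, and the components involved obey the usual nondegeneracy condition. The statement as printed is false in general, and it is repaired in two places. The second moment of the nonlinearity is replaced by its variance, as is already known, and the moment conditions are required to hold locally uniformly. The latter requirement adds nothing for the nonlinearities "pow3," "tanh," and "Gauss," or for bounded sources, and a counterexample shows that it cannot be omitted. Under a further smoothness and growth condition, the symmetric formula is also proved for mixtures with one Gaussian source.**

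***Index Terms*—Asymptotic variance, FastICA, independent component analysis (ICA), polar decomposition.**

## I. Introduction

Independent component analysis (ICA) recovers independent signals from linear mixtures with unknown coefficients. A standard tool for this task is FastICA, the fixed-point algorithm of Hyvärinen and Oja [1], [2]. Its one-unit version updates each separating vector on its own. Its symmetric version orthogonalizes all the vectors together after each update.

On a finite record, every estimated component retains a small amount of the other sources. Early expressions for the variance of this error appear in [3] and [4]. Tichavský, Koldovský, and Oja [5, Proposition 1] obtained Gaussian limits for both versions of FastICA, run for one iteration from the correct demixing matrix. Their proof expands each stage of the algorithm in turn and uses two perturbation lemmas for matrix square roots.

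Later work deals with the converged estimate. Ollila [6] used influence functions for the deflation algorithm and noticed that the variance in [5] needs a correction for asymmetric sources. Estimating equations were used by Ilmonen *et al.* [7] and by Miettinen *et al.* [8], [9], and M-estimation by Wei [10], [11]. The corrected variances stated below are those of [6] and [9]–[11]. The erratum [12] concerns the Cramér–Rao bound, which is not discussed here.

The purpose of this paper is a simpler proof of [5, Proposition 1]. As printed, that proposition is false. The version proved here contains the known correction, and it asks that the moment conditions of [5] survive small shifts and rescalings of the argument of the nonlinearity. The second change is no restriction for the standard nonlinearities. Only one derivative of the nonlinearity is needed, and no fourth moments are assumed.

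Section II fixes the model and the algorithms. Section III states the results, and Section IV compares them with earlier statements and proofs. Section V concludes the paper. The whole proof of the main result is in Appendix A. Appendixes B and C, on which it does not depend, contain a boundary case and the counterexamples.

## II. Data Model and the Method

The data are $\mathbf X=\mathbf A\mathbf S$, where $\mathbf A$ is a nonsingular $d\times d$ matrix and $d\ge2$. The $N$ columns of $\mathbf S$ are independent copies of a vector $(s_1,\dots,s_d)^T$ with independent components. The $k$th row of $\mathbf S$ is denoted $\mathbf s_k$, and similarly for other data matrices. Functions and products of rows are taken elementwise, and $\langle\mathbf a\rangle$ is the average of the $N$ elements of $\mathbf a$.

### A. Preprocessing

Let $\hat\sigma_k^2=\langle(\mathbf s_k-\langle\mathbf s_k\rangle)^2\rangle$, and let $\mathbf U$ have the rows $\mathbf u_k=(\mathbf s_k-\langle\mathbf s_k\rangle)/\hat\sigma_k$. Put

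$$\mathbf R=\mathbf U\mathbf U^T/N,\qquad \mathbf Q=\mathbf R^{-1/2},\qquad \mathbf Z=\mathbf Q\mathbf U. \tag{1}$$

Centering and whitening $\mathbf X$ gives $\mathbf Z$ up to an orthogonal transformation, under which FastICA is equivariant. As in [5], we therefore take $\mathbf Z$ as the input, and starting from the correct demixing matrix means starting from $\mathbf I$. Events of vanishing probability, such as singularity of $\mathbf R$, are ignored.

### B. One-Unit and Symmetric FastICA

With a nonlinearity $g$, one update from $\mathbf I$ gives, up to an irrelevant factor $N$,

$$\mathbf W^+=g(\mathbf Z)\mathbf Z^T/N-\operatorname{diag}(\hat\rho_1,\dots,\hat\rho_d),\qquad \hat\rho_k=\langle g'(\mathbf z_k)\rangle. \tag{2}$$

The one-unit estimate $\hat{\mathbf W}$ is $\mathbf W^+$ with its rows scaled to unit norm. The symmetric estimate $\hat{\mathbf W}$ is the orthogonal factor in the polar decomposition

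$$\mathbf W^+=\mathbf H\hat{\mathbf W},\qquad \mathbf H=(\mathbf W^+\mathbf W^{+T})^{1/2}. \tag{3}$$

If $\mathbf W^+$ is singular, any such factor may be used.

### C. Measure of the Separation Quality

The estimated signals are $\hat{\mathbf W}\mathbf Z=\mathbf G\mathbf U$, where

$$\mathbf G=\hat{\mathbf W}\mathbf Q \tag{4}$$

is the *gain matrix*. The signs of its rows are chosen so that its diagonal is nonnegative. The two versions are denoted $\mathbf G^{1U}$ and $\mathbf G^{\rm SYM}$.

## III. Analysis

Define

$$\mu_k=\mathrm E[s_kg(s_k)],\quad \rho_k=\mathrm E[g'(s_k)],\quad \beta_k=\mathrm E[g^2(s_k)],\quad \nu_k=\mathrm E[g(s_k)],$$

$$\tau_k=\mu_k-\rho_k,\qquad \gamma_k=\beta_k-\nu_k^2-\mu_k^2.$$

*Proposition 1:* Assume that

1. every $s_k$ has zero mean and unit variance;
2. $g$ is continuously differentiable;
3. for some $\delta>0$ and every $k$,
$$\mathrm E\Big[\sup_{|t-s_k|\le\delta(1+|s_k|)}\big\{g^2(t)+|g'(t)|\big\}\Big]<\infty; \tag{5}$$
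4. the algorithm makes one iteration from the correct demixing matrix.

Let $k\ne\ell$. If $\tau_k\neq0$, then $N^{1/2}\mathbf G^{1U}_{k\ell}$ converges in distribution to $\mathcal N(0,V^{1U}_{k\ell})$, where

$$V^{1U}_{k\ell}=\frac{\gamma_k}{\tau_k^2}. \tag{6}$$

If $\tau_k\tau_\ell\ne0$, then $N^{1/2}\mathbf G^{\rm SYM}_{k\ell}$ converges in distribution to $\mathcal N(0,V^{\rm SYM}_{k\ell})$, where

$$V^{\rm SYM}_{k\ell}=\frac{\gamma_k+\gamma_\ell+\tau_\ell^2}{(|\tau_k|+|\tau_\ell|)^2}. \tag{7}$$

*Proof:* See Appendix A.

When $\nu_k=\nu_\ell=0$, as for odd $g$ and symmetric sources, (6) and (7) are exactly [5, (22) and (23)]. Requiring all the denominators in those two formulas to be nonzero means that no $\tau_m$ vanishes. Proposition 1 needs this only for the indices involved.

The proof works with the unnormalized gain $\mathbf B=\mathbf W^+\mathbf Q$. In this matrix the first-order effect of whitening on the argument of $g$ cancels, so each off-diagonal element is asymptotically a single i.i.d. average. This gives (6). The symmetric gain satisfies $\mathbf G\mathbf R\mathbf B^T\mathbf G=\mathbf B$ exactly, and one row of this identity gives (7).

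### A. One Degenerate Source

Formula (7) still makes sense if one of $\tau_k,\tau_\ell$ is zero, as happens for a Gaussian source. The proof in [5] does not cover this case. Let $\varphi(x)=xg(x)-g'(x)$.

*Proposition 2:* Let assumptions 1–4 hold, and let $\tau_j=0$ for exactly one index $j$. Suppose that $g$ has a continuous second derivative of at most polynomial growth. Suppose also that $s_j$ is Gaussian or, more generally, that $s_j$ has all moments finite and $\varphi(s_j)$ is not almost surely a polynomial in $s_j$ of degree at most two. Then the Gaussian limit with variance (7) holds for all $k\ne\ell$.

*Proof:* See Appendix B.

Without some condition of this kind the limit need not be Gaussian; see Appendix C-B.

## IV. Discussion

### A. The Two Repairs

The formulas in [5] omit the terms $\nu_k^2$ and $\nu_\ell^2$. They cannot hold in general: the rows of $\mathbf Z$ have zero mean, so adding a constant to $g$ changes $\beta_k$ but leaves $\mathbf W^+$, $\mu_k$, and $\rho_k$ unchanged.

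In place of (5), [5] assumes only that $\mu_k$, $\rho_k$, and $\beta_k$ exist. These numbers depend on $g$ and $g'$ only on the support of $s_k$, whereas the algorithm evaluates both functions at perturbed points. The passage to the perturbed points is asserted in [5, (43)–(47) and (56)], but it can fail. Appendix C-A gives a smooth odd $g$ and symmetric sources that satisfy every hypothesis of [5] and violate both conclusions.

Some additional hypothesis is therefore unavoidable, although (5) is not claimed to be the weakest one. It follows from the hypotheses of [5] in each of these cases:

- the sources are bounded;
- $g'$ is bounded, as for "tanh" and "Gauss";
- $g$ is a polynomial, such as "pow3," or $g(x)=|x|^p\operatorname{sign}(x)$ with $p\ge1$.

Indeed, the supremum in (5) is at most a constant in the first case, and a constant multiple of $1+s_k^2$ or of $1+g^2(s_k)$ in the other two.

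### B. Comparison With Earlier Proofs

The proof in [5] occupies equations (40)–(89) there. The shortest alternative we know is the method of estimating equations [7]–[9], which linearizes the equations satisfied by the converged estimate and assumes finite fourth moments. For a general nonlinearity, [7] takes both consistency and the required stochastic Taylor expansion as hypotheses. The analysis in [10] uses the theory of M-estimators and three derivatives of $g$ with polynomial growth.

Appendix A proves the expansion it needs, and it uses no theory of estimators. For the orthogonalization step, one equation with no remainder term yields both the rate of convergence and the limit. The only cited facts are elementary ones, chiefly the law of large numbers, the central limit theorem, and the continuity of the positive semidefinite square root.

The idea of starting from an exact equation for the estimate comes from [7]–[9]. Controlling a polar factor through an equation of Sylvester type is classical in matrix analysis; see, e.g., [13]. A first-order equation of that type for FastICA appears in [14]. The contribution here is the short route through $\mathbf B$, together with the treatment of the hypotheses.

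## V. Conclusion

The corrected variance formulas for one FastICA iteration from the correct demixing matrix follow from a single mean value expansion and a single matrix identity. The proof needs finite source variances, a continuously differentiable nonlinearity satisfying (5), and nonzero $\tau$ for the components involved. As in [5, Proposition 1], nothing is asserted about other initializations or about the limit of the iteration.

## Appendix A: Proof of Proposition 1

Arrows denote convergence in probability, and $a\simeq b$ means $a-b=o_p(N^{-1/2})$. Throughout, $k\ne\ell$.

### A. Preliminaries

Let $r_k(x)=g(x)-\nu_k-\mu_kx$. Then $r_k(s_k)$ has zero mean and variance $\gamma_k$, and it is uncorrelated with $s_k$. Put

$$\xi_{k\ell}=\langle r_k(\mathbf s_k)\mathbf s_\ell\rangle,\qquad \eta_{k\ell}=\langle\mathbf s_k\mathbf s_\ell\rangle.$$

The products $r_k(s_k)s_\ell$, $r_\ell(s_\ell)s_k$, and $s_ks_\ell$ are centered and uncorrelated. By the central limit theorem,

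$$N^{1/2}(\xi_{k\ell},\xi_{\ell k},\eta_{k\ell})\ \text{ is asymptotically }\ \mathcal N\big(\mathbf 0,\operatorname{diag}(\gamma_k,\gamma_\ell,1)\big). \tag{8}$$

Two observations dispose of the preprocessing.

First, let $f(s_k)$ have zero mean and finite variance. If a row $\mathbf a$ depends only on $\mathbf s_k$ and $\langle(\mathbf a-f(\mathbf s_k))^2\rangle\to0$, then

$$\langle\mathbf a\mathbf u_\ell\rangle\simeq\langle f(\mathbf s_k)\mathbf s_\ell\rangle. \tag{9}$$

Indeed, $\mathbf b=\mathbf a-\langle\mathbf a\rangle-f(\mathbf s_k)$ satisfies $\langle\mathbf b^2\rangle\to0$, and $\hat\sigma_\ell\langle\mathbf a\mathbf u_\ell\rangle=\langle f(\mathbf s_k)\mathbf s_\ell\rangle+\langle\mathbf b\mathbf s_\ell\rangle$. Given $\mathbf s_k$, the last term has mean square $\langle\mathbf b^2\rangle/N$, so it is $o_p(N^{-1/2})$. The preceding term is $O_p(N^{-1/2})$, and $\hat\sigma_\ell\to1$.

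Taking $\mathbf a=\mathbf u_k$ gives $\mathbf R_{k\ell}\simeq\eta_{k\ell}$. Also $\mathbf R_{kk}=1$. The scalar expansion of $x^{-1/2}$, applied to the eigenvalues of $\mathbf R$, gives $\mathbf Q=\mathbf I-\frac12(\mathbf R-\mathbf I)+O_p(N^{-1})$. Hence

$$\mathbf Q-\mathbf I=O_p(N^{-1/2}),\qquad \mathbf Q_{kk}-1=O_p(N^{-1}). \tag{10}$$

Second, since the variances are finite, the largest element of $\mathbf U$ in modulus is $o_p(N^{1/2})$. By (10), the largest element of $\mathbf Z-\mathbf U$ tends to zero. Thus any row $\mathbf t$ lying elementwise between $\mathbf u_k$ and $\mathbf z_k$ satisfies $\max_n|t_n-s_{kn}|/(1+|s_{kn}|)\to0$. With the weight $\mathbf v=1+\sum_{m\ne k}\mathbf s_m^2$, it follows that

$$\Big\langle\mathbf v\,\big\{|g(\mathbf t)-g(\mathbf s_k)|^2+|g'(\mathbf t)-g'(\mathbf s_k)|\big\}\Big\rangle\to0. \tag{11}$$

To see this, let $\omega_\theta(x)$ be the supremum of $|g(t)-g(x)|^2+|g'(t)-g'(x)|$ over $|t-x|\le\theta(1+|x|)$. For each $\theta>0$, the left side of (11) is at most $\langle\mathbf v\,\omega_\theta(\mathbf s_k)\rangle$ with probability tending to one. By independence, this bound has mean $d\,\mathrm E[\omega_\theta(s_k)]$, which tends to zero with $\theta$ by (5) and dominated convergence. Markov's inequality gives (11).

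### B. The Unnormalized Gain

Let $\mathbf B=\mathbf W^+\mathbf Q$. Since $\mathbf Z^T\mathbf R^{1/2}=\mathbf U^T$ and $\mathbf R^{1/2}=\mathbf Z\mathbf U^T/N$, (2) gives

$$(\mathbf B\mathbf R)_{km}=\big\langle(g(\mathbf z_k)-\hat\rho_k\mathbf z_k)\,\mathbf u_m\big\rangle\qquad\text{for all }m.$$

Both $\mathbf z_k-\mathbf s_k$ and $\mathbf u_k-\mathbf s_k$ tend to zero in sample mean square. So (11), the Cauchy–Schwarz inequality, and the law of large numbers give $\hat\rho_k\to\rho_k$ and $(\mathbf B\mathbf R)_{kk}\to\tau_k$.

By the mean value theorem, $g(\mathbf z_k)=g(\mathbf u_k)+g'(\mathbf t)(\mathbf z_k-\mathbf u_k)$ with $\mathbf t$ between $\mathbf u_k$ and $\mathbf z_k$. Since $\langle\mathbf u_\ell\rangle=0$,

$$(\mathbf B\mathbf R)_{k\ell}=\langle r_k(\mathbf u_k)\mathbf u_\ell\rangle+(\mu_k-\hat\rho_k)\mathbf R_{k\ell}+\sum_m(\mathbf Q-\mathbf I)_{km}\big\langle(g'(\mathbf t)-\hat\rho_k)\mathbf u_m\mathbf u_\ell\big\rangle.$$

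The first term is $\simeq\xi_{k\ell}$ by (9) and (11), and the second is $\simeq\tau_k\mathbf R_{k\ell}$. By (10), the sum is $\simeq0$ once we bound its averages as follows.

- For $m\ne k$, the average tends to zero. We have $|\mathbf u_m\mathbf u_\ell|\le O_p(1)\mathbf v$, so (11) allows us to replace $g'(\mathbf t)-\hat\rho_k$ by $g'(\mathbf s_k)-\rho_k$. This factor is centered and independent of $(\mathbf s_m,\mathbf s_\ell)$. The row $\mathbf u_m\mathbf u_\ell$ is a combination of $1,\mathbf s_m,\mathbf s_\ell,\mathbf s_m\mathbf s_\ell$ with $O_p(1)$ coefficients, so the law of large numbers applies.
- For $m=k$, the average is at most $\max_n|u_{kn}|\cdot\langle|g'(\mathbf t)-\hat\rho_k|\,|\mathbf u_\ell|\rangle$ in modulus, which is $o_p(N^{1/2})$ by (11).

Thus $(\mathbf B\mathbf R)_{k\ell}\simeq\xi_{k\ell}+\tau_k\mathbf R_{k\ell}$. From $\mathbf B=\mathbf B\mathbf R-\mathbf B(\mathbf R-\mathbf I)$ we conclude that

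$$\mathbf B\to\operatorname{diag}(\tau_1,\dots,\tau_d),\qquad \mathbf B_{k\ell}\simeq\xi_{k\ell}. \tag{12}$$

### C. One-Unit Algorithm

The $k$th row of $\mathbf W^+$ has squared norm $(\mathbf B\mathbf R\mathbf B^T)_{kk}\to\tau_k^2$. Hence $\mathbf G^{1U}_{k\ell}\simeq\xi_{k\ell}/\tau_k$ by (12), and (8) gives (6).

### D. Symmetric Algorithm

Let $\varepsilon_m=\operatorname{sign}\tau_m$ if $\tau_m\ne0$. Otherwise, let $\varepsilon_m$ be the sign that makes $\mathbf G_{mm}$ nonnegative. Multiply row $m$ of $\mathbf W^+$ by $\varepsilon_m$ for every $m$. This does the same to $\mathbf B$, $\hat{\mathbf W}$, and $\mathbf G$, and we keep the notation. Now

$$\mathbf B\to\boldsymbol\Lambda=\operatorname{diag}(|\tau_1|,\dots,|\tau_d|),\qquad \mathbf B_{k\ell}\simeq\varepsilon_k\xi_{k\ell}.$$

Hence $\mathbf H=(\mathbf B\mathbf R\mathbf B^T)^{1/2}\to\boldsymbol\Lambda$. Since $\mathbf H\mathbf G=\mathbf B$, and $\mathbf G-\hat{\mathbf W}\to\mathbf 0$ with $\hat{\mathbf W}$ orthogonal, we get $\boldsymbol\Lambda\mathbf G\to\boldsymbol\Lambda$. Whenever $\tau_m\ne0$, therefore, $\mathbf G_{mm}\to1$, and row $m$ and column $m$ of $\mathbf G$ tend to those of $\mathbf I$. In particular, the signs $\varepsilon_m$ agree with the convention of Section II-C with probability tending to one.

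Because $\mathbf H$ is symmetric, (3) implies $\hat{\mathbf W}\mathbf W^{+T}\hat{\mathbf W}=\mathbf W^+$. As $\mathbf Q\mathbf R\mathbf Q=\mathbf I$, this is the identity

$$\mathbf G\mathbf R\mathbf B^T\mathbf G=\mathbf B. \tag{13}$$

Write $\mathbf R\mathbf B^T=\mathbf D+\mathbf F$, where $\mathbf D$ is the diagonal part of $\mathbf B$. Then

$$\mathbf F=(\mathbf B-\mathbf D)^T+(\mathbf R-\mathbf I)\mathbf B^T=O_p(N^{-1/2}),\qquad \mathbf F_{k\ell}\simeq\varepsilon_\ell\xi_{\ell k}+|\tau_\ell|\eta_{k\ell}.$$

Row $k$ of (13) can be rearranged as

$$(\mathbf G-\mathbf I)_{k\bullet}\,(\mathbf D_{kk}\mathbf I+\mathbf D\mathbf G)=(\mathbf B-\mathbf D-\mathbf G\mathbf F\mathbf G)_{k\bullet}. \tag{14}$$

The right side is $O_p(N^{-1/2})$, and its $\ell$th element is $\simeq\mathbf B_{k\ell}-\mathbf F_{k\ell}$. The matrix multiplying the row on the left tends to the invertible diagonal matrix $|\tau_k|\mathbf I+\boldsymbol\Lambda$. Solving (14) gives

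$$\mathbf G^{\rm SYM}_{k\ell}\simeq\frac{\varepsilon_k\xi_{k\ell}-\varepsilon_\ell\xi_{\ell k}-|\tau_\ell|\eta_{k\ell}}{|\tau_k|+|\tau_\ell|}, \tag{15}$$

and (8) gives (7). ∎

## Appendix B: Proof of Proposition 2

### A. The Expansion

This subsection uses only assumptions 1–4 and the fact that $j$ is the only index with $\tau_j=0$. With the signs of Appendix A-D, all rows of $\mathbf G$ but the $j$th tend to those of $\mathbf I$. Asymptotic orthogonality and the choice of $\varepsilon_j$ then give $\mathbf G\to\mathbf I$.

Consequently, (14) yields (15) for every $k\ne j$ and $\ell\ne k$, and it shows that these rows of $\mathbf G-\mathbf I$ are $O_p(N^{-1/2})$. The $(j,\ell)$ element of $\mathbf G\mathbf R\mathbf G^T=\mathbf I$ now gives $\mathbf G_{j\ell}\simeq-\mathbf G_{\ell j}-\eta_{j\ell}$, which is (15) for $k=j$.

The only new feature is that $\varepsilon_j$ is random. After the sign changes, $\det\hat{\mathbf W}\to1$ and $\det\mathbf H\ge0$. In terms of the original matrix (2), it follows that

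$$\varepsilon_j\,\det\mathbf W^+\prod_{m\ne j}\tau_m\ge0 \tag{16}$$

with probability tending to one.

### B. The Random Sign

Write $\mathbf z_j-\mathbf s_j=c_0+\sum_mc_m\mathbf s_m$. By (10) and the finiteness of $\mathrm E[s_j^4]$, all the coefficients are $O_p(N^{-1/2})$, with $c_0\simeq-\langle\mathbf s_j\rangle$ and $c_j\simeq-\frac12\langle\mathbf s_j^2-1\rangle$.

Apply the mean value theorem to $\mathbf W^+_{jj}=\langle\varphi(\mathbf z_j)\rangle$. Since $\varphi'$ has polynomial growth, the argument for (11) shows that at the intermediate points $\langle\varphi'(\mathbf t)\rangle\to\mathrm E[\varphi'(s_j)]$ and $\langle\varphi'(\mathbf t)\mathbf s_m\rangle\to\mathrm E[\varphi'(s_j)s_m]$. The last limit is zero for $m\ne j$. Thus $\mathbf W^+_{jj}\simeq\langle\psi(\mathbf s_j)\rangle$, where

$$\psi(x)=\varphi(x)-\mathrm E[\varphi'(s_j)]\,x-\tfrac12\mathrm E[s_j\varphi'(s_j)]\,(x^2-1).$$

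The variable $\psi(s_j)$ has mean $\tau_j=0$ and, by hypothesis, positive finite variance.

The off-diagonal elements of $\mathbf W^+=\mathbf B\mathbf R^{1/2}$ are $O_p(N^{-1/2})$, so $\det\mathbf W^+\simeq\langle\psi(\mathbf s_j)\rangle\prod_{m\ne j}\tau_m$. By (16), $\varepsilon_j=\operatorname{sign}\langle\psi(\mathbf s_j)\rangle$ with probability tending to one.

For $\ell\ne j$, the variable $\psi(s_j)$ is uncorrelated with $r_j(s_j)s_\ell$, $r_\ell(s_\ell)s_j$, and $s_js_\ell$. By the joint central limit theorem, $\varepsilon_j$ is asymptotically independent of the vector (8) for the pair $(j,\ell)$. An independent sign change of one coordinate preserves the limit law in (8). Hence (15) gives (7).

It remains to check that a Gaussian $s_j$ satisfies the condition on $\varphi$. Otherwise, continuity and $\mathrm E[\varphi(s_j)]=0$ give $\varphi(x)=ax+b(x^2-1)$ for all $x$. Then $h(x)=g(x)-a-bx$ solves $h'=xh$, so $h$ is a multiple of $e^{x^2/2}$, and polynomial growth forces $h=0$. But an affine $g$ makes every $\tau_m$ zero, a contradiction. ∎

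## Appendix C: Counterexamples

### A. Condition (5) Cannot Be Omitted

Let $d=2$, and let each source be the difference of two independent Poisson variables with mean $1/2$. Its second, fourth, and sixth moments are $1$, $4$, and $31$. For any smooth $g$ equal to $x^3$ near the integers, all hypotheses of [5] hold, with $\nu_k=0$, $\tau_k=1$, and $\gamma_k=15$. The predicted variances are $15$ and $31/4$.

By Appendix A-A, $N^{1/2}\mathbf Q_{12}$ is asymptotically $\mathcal N(0,1/4)$. We claim that for any $K$, with probability tending to one, each row of $\mathbf Z$ has a noninteger element of modulus greater than $K$. Fix an integer $L>K+1$. With probability tending to one, $\mathbf S$ contains the columns $(L,0)^T$ and $(L,1)^T$. The corresponding elements of $\mathbf z_1$ tend to $L$ and differ by $\mathbf Q_{12}/\hat\sigma_2$, which is small and nonzero. So one of them is not an integer. The same argument applies to $\mathbf z_2$.

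Starting from $K_1=1$, choose recursively:

- a length $N_i>N_{i-1}$ and a finite set $\Omega_i$ of source records of that length, with probability at least $1-1/i$, on which the claimed property holds for $K=K_i$;
- a number $K_{i+1}>K_i+1$ exceeding the moduli of all elements of $\mathbf Z$ on $\Omega_i$.

Take a smooth odd function $h_i$, supported in $K_i<|x|<K_{i+1}$ and vanishing near the integers. Require $h_i=0$ and $h_i'=1$ at the finitely many noninteger elements of $\mathbf Z$ that occur on $\Omega_i$ and have modulus greater than $K_i$. Put

$$g(x)=x^3+\sum_iM_ih_i(x).$$

The sum is locally finite, so $g$ is smooth, odd, and equal to $x^3$ near the integers.

On $\Omega_i$, the terms with index greater than $i$ do not affect $\mathbf W^+$. The $i$th term subtracts from it $M_i$ times a diagonal matrix with positive diagonal. As $M_i\to\infty$, both gain matrices therefore tend to $\mathbf Q$. Choose $M_1,M_2,\dots$ successively so that both are within $1/N_i$ of $\mathbf Q$ throughout $\Omega_i$. Along the lengths $N_i$, both $N^{1/2}\mathbf G^{1U}_{12}$ and $N^{1/2}\mathbf G^{\rm SYM}_{12}$ then have the limit law $\mathcal N(0,1/4)$, contrary to the predictions.

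### B. A Degenerate Source Can Destroy Normality

Let $d=2$. Let $s_1$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, and let $s_2=\pm1$ with equal probabilities. Take a smooth $g$ equal to $e^{x^2/2}$ near the values of $s_1$ and to $\operatorname{sign}(x)$ near $\pm1$. Assumptions 1–3 hold, with $\tau_1=0$, $\tau_2=1$, $\gamma_1>0$, and $r_2(s_2)=0$. The denominator in (7) is $1$.

Since $\varphi$ vanishes near the values of $s_1$, we have $\mathbf W^+_{11}=0$ with probability tending to one. From (12) and $\mathbf W^+=\mathbf B\mathbf R^{1/2}$ we get $\mathbf W^+_{12}\simeq\xi_{12}$ and $\mathbf W^+_{21}\simeq\eta_{12}/2$. By (16), $\varepsilon_1=-\operatorname{sign}(\xi_{12}\eta_{12})$ with probability tending to one. Then (15), valid by Appendix B-A, becomes

$$\mathbf G^{\rm SYM}_{12}\simeq-\operatorname{sign}(\eta_{12})\,\big(|\xi_{12}|+|\eta_{12}|\big).$$

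By (8), the limit law of $N^{1/2}\mathbf G^{\rm SYM}_{12}$ gives mass $O(x^2)$ to $[-x,x]$ as $x\to0$. It is symmetric, and it is therefore not Gaussian.
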